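# Sharp Convergence Rates for the Low-Order Explicit Hessian Imitation Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEHI method of Zhu et al. is a variant of Adam whose diagonal scaling is built from the gradient of an auxiliary loss. Its main theorem asserts a bound on the expected squared gradient norm that becomes $O(\log K/\sqrt K)$ after tuning. That bound is shown here to be false, and it is replaced by matching upper and lower bounds. Under the original hypotheses, the error floor has exact order $(1-\beta_2)^{3/2}$, smaller than the asserted $(1-\beta_2)^{1/2}$. The optimally tuned rate has exact order $K^{-1/2}+\epsilon^{-1/2}K^{-3/8}$, where $\epsilon$ is the stabilizing constant. The upper bound does not require the gradients of the original loss to be bounded: for noise with $r\ge2$ moments and fixed $(\beta_1,\epsilon)$, the exact rate is $K^{-(3r-4)/(8r-8)}$. Finally, when the auxiliary gradient is Lipschitz continuous and does not involve the labels, label noise is shown to create no error floor, in contrast with Adam.

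## 1 Introduction

Adam [2] divides an average of stochastic gradients by the square root of an average of their squares. Its analyses rely on the same vectors appearing in both places, so that a large gradient brings a large denominator with it. The LEHI method of Zhu, Guo, Khatti, Qu, Wu, Zebiane, and Curtis [1] gives up this link in exchange for curvature information. Its denominator uses an auxiliary gradient whose squared components imitate second derivatives.

The main result of that paper, [1, Theorem 3.2], states that LEHI nevertheless satisfies the bound proved for Adam in [3]. It assumes only that the auxiliary gradients are bounded. The question addressed here is what the true worst-case rate is in this generality, and what more can be gained from the form of the auxiliary loss.

### 1.1 Contributions

We first give a logistic regression problem on which the bound of [1] fails (Theorem 3.1). We then prove a new guarantee under weaker assumptions on the stochastic gradients (Theorem 3.2), together with a lower bound that matches it up to a factor $O((1-\beta_1)^{-2})$ (Theorem 3.3). From these we determine the optimally tuned rate (Theorem 3.4). For fixed $\epsilon$ and bounded noise, it is $K^{-3/8}$. This is slower than the rate asserted in [1], which no admissible $(\alpha,\beta_1,\beta_2)$ attains, and faster than the $K^{-1/4}$ given by the general-purpose analysis discussed in §2. Lastly, we give conditions under which LEHI attains $O(K^{-1/2})$ for every fixed $(\beta_1,\beta_2,\epsilon)$, with neither a logarithm nor a floor (Theorem 3.5).

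Related work is discussed in §2, the results are stated in §3, and remaining questions are noted in §4. All proofs are in the appendices.

## 2 Literature Review

Reddi et al. [4] showed that Adam can fail because its step size is correlated with the gradient noise. With fixed $(\beta_1,\beta_2)$, it can even miss the minimizer of $w\mapsto\mathbb E[(w-y)^2]$ [5]. Défossez et al. [3] obtained the rate $O(\log K/\sqrt K)$ by letting $\beta_2\to1$. Later work relaxed their assumptions [6, 7] and studied lower bounds [8]. All of these results concern a denominator formed from the stochastic gradients themselves, so they do not cover LEHI.

The closest earlier analysis of general diagonal scalings is that of Chen et al. [9], who assume bounded gradients and bound the error by the total variation of the step sizes. Inserting the step-size estimates for LEHI (Lemma B.1) into a bound of that form gives a floor of order $(1-\beta_2)^{1/2}$ and a tuned rate of $K^{-1/4}$. Guo et al. [10] allow any bounded scaling but require $\beta_1\to1$, and Fang et al. [11] normalize the step. Separating the scaling from the current noise is the idea behind ADOPT [12] and cross-fitted preconditioning [13]. Theorem 3.5 follows this idea. It handles momentum applied before the scaling, and it allows the two gradients to share a minibatch.

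Several tools are borrowed. One of our hard instances adapts the ratchet of Büttiker [14] and Landauer [15], in which state-dependent noise moves a particle uphill. Another uses rare spikes, as in [4]. The shifted iterate in Lemma C.2 is a version of a standard device for heavy-ball methods (see, e.g., [9]). Freezing the iterate inside the moving averages, as in Appendix E, is done for Adam in [16].

## 3 Algorithm and Theorems

Operations on vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $[K]=\{1,\dots,K\}$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Algorithm 1 (LEHI [1]).** Choose $w_1\in\mathbb R^d$, $0\le\beta_1<\beta_2<1$, and $\alpha,\epsilon>0$, and set $m_0=\tilde v_0=0$. In iteration $k$, obtain a stochastic gradient $g_k$ of the objective $f$ and an auxiliary gradient $\tilde g_k$, and set

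$$m_k=\beta_1m_{k-1}+g_k,\qquad \tilde v_k=\beta_2\tilde v_{k-1}+\tilde g_k^2,\qquad w_{k+1}=w_k-(1-\beta_1)\eta_km_k,$$

where

$$\eta_k=\alpha\sqrt{\frac{n_k}{\epsilon+\tilde v_k}}\quad\text{and}\quad n_k=\sum_{j=0}^{k-1}\beta_2^j .$$

Let $\mathcal F_k$ be the history before iteration $k$. As in [1], the method runs for $K>1/(1-\beta_1)$ iterations and returns $w_{R_K}$. Here $R_K\in[K]$ is independent of the run, and $\mathbb P[R_K=k]$ is proportional to $\pi_k=1-\beta_1^{K-k+1}$. Concavity gives $1-\beta_1^j\ge(1-1/e)j/K$ for $j\in[K]$, so

$$\sum_{k\in[K]}\pi_k\ge\frac K4,\qquad \mathbb P[R_K=k]\le\frac4K\ \text{ for all }k,\qquad \mathbb P[R_K=k]\ge\frac1{7K}\ \text{ for }k\le\frac{3K}4. \tag{1}$$

### 3.1 A Counterexample

The theorem of [1] assumes a smooth objective that is bounded below, unbiased $g_k$, and $\max\{\|g_k\|_\infty,\|\tilde g_k\|_\infty\}\le\sqrt{M^2-\epsilon}$. For fixed $(\beta_1,\epsilon)$, $\alpha=K^{-1/2}$, and $\beta_2=1-1/K$, its bound is $O(\log K/\sqrt K)$. The proof applies [1, Lemma B.1] with $g_k$ in the numerator and $\tilde g_k$ in the denominator, although that lemma requires the same sequence in both. The conclusion itself fails.

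**Theorem 3.1.** *There is a one-dimensional logistic regression problem, with the auxiliary loss of [1, Theorem 3.1], that satisfies these hypotheses and has the following property. For every fixed $(\beta_1,\epsilon)$, the choices $\alpha=K^{-1/2}$ and $\beta_2=1-1/K$ give $\liminf_{K\to\infty}\mathbb E[f'(w_{R_K})^2]>0$.*

### 3.2 Worst-Case Rates

**Assumption 1.** The following hold for some $L,\Delta,G,\sigma>0$ and $r\in[2,\infty]$.

- On an open convex set $\mathcal W$ containing all iterates, $f\ge f_{\inf}$ and $\nabla f$ is $L$-Lipschitz.
- Both $f(w_1)-f_{\inf}$ and $\|\nabla f(w_1)\|^2/(2L)$ are at most $\Delta$. (The first bound implies the second if $\mathcal W=\mathbb R^d$.)
- For all $k$ and $i$, one has $\mathbb E[g_k\mid\mathcal F_k]=\nabla f(w_k)$, $\|g_{k,i}-\nabla_if(w_k)\|_{L^r}\le\sigma$, and $|\tilde g_{k,i}|\le G$.

Let $\mathcal E_K$ be the supremum of $\mathbb E\|\nabla f(w_{R_K})\|^2$ over all instances in dimension $d$ that satisfy Assumption 1. The hypotheses of [1] imply Assumption 1 with $G=\sqrt{M^2-\epsilon}$, $r=\infty$, and $\sigma=2G$. Conversely, our hard instances for $r=\infty$ have $\|g_k\|_\infty\le2\sigma$, so with $\sigma=G/2$ they satisfy the hypotheses of [1]. The bounds below therefore hold in both directions for the class considered there.

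With $n=n_K$, define

$$\bar\eta=\alpha\sqrt{\frac n\epsilon},\qquad \underline\eta=\alpha\sqrt{\frac n{\epsilon+nG^2}},\qquad \kappa=\frac{\bar\eta}{\underline\eta},\qquad \nu=\frac{G^2}{\epsilon+nG^2},$$

and

$$U=\frac{\Delta}{\underline\eta K}+\kappa d\sigma^2\left(L\bar\eta+\nu^{2-2/r}\right).$$

**Theorem 3.2.** *There is an absolute constant $c_0\in(0,1]$ such that, if $L\bar\eta\le c_0\min\{1-\beta_1,\kappa^2/n\}$, then*

$$\mathcal E_K\le\frac{C\,U}{(1-\beta_1)^2}.$$

For $\epsilon\le G^2$, the condition reduces to $L\bar\eta\le c_0(1-\beta_1)$. Under the hypotheses of [1] it can then be dropped, since when it fails the trivial bound $dG^2$ already gives the conclusion.

**Theorem 3.3.** *If $L\bar\eta\le1-\beta_1$, and either $\epsilon\le G^2$ or $r=\infty$, then*

$$\mathcal E_K\ge c\min\{L\Delta,\ d\sigma^2,\ U\}.$$

*This holds even if $(g_k,\tilde g_k)$ must be a fixed function of $w_k$ and an i.i.d. sample.*

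Thus, for fixed $\beta_1$, the quantity $U$ is the exact order of the worst-case error whenever it is small. If $\epsilon\le G^2$ and $K\ge1/(1-\beta_2)$, then

$$U\asymp\frac{G\Delta}{\alpha K}+\frac{\alpha LdG\sigma^2}{\epsilon(1-\beta_2)}+\frac{dG\sigma^2}{\sqrt\epsilon}\,(1-\beta_2)^{3/2-2/r}.$$

The last term is the error floor. Its exponent is $3/2$ under the hypotheses of [1], and the exponent $1/2$ asserted there holds with finite variance alone. The polynomial dependence on $1/\epsilon$ cannot be removed.

**Theorem 3.4.** *Fix $(d,L,\Delta,G,\sigma)$ and let $\delta=\sqrt{L\Delta/(d\sigma^2K)}$.*

*(i) Let $r=\infty$ and $\epsilon_0>0$. For all sufficiently large $K$ and all $\epsilon\in[\epsilon_0,G^2K/4]$,*

$$\inf_{\alpha,\beta_1,\beta_2}\mathcal E_K\asymp\sqrt{\frac{d\sigma^2L\Delta}{K}}+\frac G{\sqrt\epsilon}\,(d\sigma^2)^{5/8}\left(\frac{L\Delta}K\right)^{3/8},$$

*where the infimum is over $\alpha>0$ and $0\le\beta_1<\beta_2<1$ with $K>1/(1-\beta_1)$.*

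*(ii) For fixed $r\in[2,\infty]$, $\beta_1$, and $\epsilon\le G^2$, one has $\inf_{\alpha,\beta_2}\mathcal E_K=\Theta\big(K^{-(3r-4)/(8r-8)}\big)$.*

*Both orders are attained with a fixed $\beta_1$, with $1-\beta_2=\delta^{r/(2r-2)}$, and with $\alpha$ chosen so that $L\bar\eta=\delta$. Exponents at $r=\infty$ are understood as limits.*

In the range covered by (i), tuned LEHI therefore has rate $O(K^{-1/2})$ if and only if $\epsilon=\Omega(K^{1/4})$.

### 3.3 Label-Free Auxiliary Gradients

None of the three auxiliary losses derived in [1] involves the labels. This structure permits a stronger conclusion.

**Theorem 3.5.** *Let Assumption 1 hold with $\|g_k\|_\infty\le G$, and let $M=\sqrt{G^2+\epsilon}$. Suppose that $\tilde g_k=\Phi(w_k,x_k)$, where $x_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$, and each $\Phi(\cdot,x)$ is $\tilde L$-Lipschitz on $\mathcal W$. Let $\zeta_k=\mathbb E[g_k\mid\mathcal F_k,x_k]-\nabla f(w_k)$. Then*

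$$\mathbb E\|\nabla f(w_{R_K})\|^2\le\frac{8M\Delta}{\alpha K}+\frac{8\alpha ndMG^2}{\epsilon}\left(\frac L{1-\beta_1}+\frac{\sqrt2\,G\tilde L}{(1-\beta_1)^{3/2}\sqrt\epsilon}\right)+M\sqrt{\frac n\epsilon}\ \mathbb E\|\zeta_{R_K}\|^2 .$$

If $\tilde g_k$ is computed on a separately drawn minibatch $x_k$, then $\zeta_k=0$. Since $n\le1/(1-\beta_2)$, the choice $\alpha=K^{-1/2}$ then gives $O(K^{-1/2})$ for every fixed $(\beta_1,\beta_2,\epsilon)$.

Suppose instead that $f(w)=\mathbb E[\ell(p(w,x),y)]$ and that both gradients use the same $\mathcal B$ i.i.d. pairs, whose inputs form $x_k$. Let $\|\nabla_wp\|_2\le J$, and let $\ell(\cdot,y)\ge0$ have a 1-Lipschitz gradient, as the three losses in [1] do. Any such function $h$ satisfies $\|\nabla h\|^2\le2(h-\inf h)$. Applying this to $h=\mathbb E[\ell(\cdot,y)\mid x]$ gives

$$\mathbb E\big[\|\zeta_k\|^2\mid\mathcal F_k\big]\le\frac{2J^2}{\mathcal B}\big(f(w_k)-f_{\rm Bayes}\big),\qquad f_{\rm Bayes}=\mathbb E\Big[\inf_u\mathbb E[\ell(u,y)\mid x]\Big].$$

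The floor is thus controlled by the excess risk, and label noise does not contribute to it. If also $\|\nabla f\|^2\ge2\mu(f-f_{\rm Bayes})$ on $\mathcal W$, then any fixed $\mathcal B\ge2J^2M/(\mu\sqrt{\epsilon(1-\beta_2)})$ allows the last term in Theorem 3.5 to be absorbed on the left. The rate is again $O(K^{-1/2})$.

## 4 Conclusion

We have determined the worst-case error of LEHI for fixed $\beta_1$, its tuned rate under bounded noise, and conditions under which its error floor disappears. Apart from Theorem 3.1, the hard instances are synthetic and depend on $K$ and the hyperparameters, so they describe the hypotheses rather than any particular network. We have not determined the exact dependence on $\beta_1$ in Theorem 3.2, nor whether letting $\beta_1\to1$ improves the tuned rate when $r<\infty$.

## A Proof of Theorem 3.1

Take $p(w,x)=wx$, the binary cross-entropy loss, the data $(x,y)\in\{-1,1\}\times\{0,1\}$, and $w_1=0$. In each iteration, draw one of the minibatches $\{(1,1),(-1,0)\}$ and $\{(1,0),(-1,1)\}$ with equal probability. Then $f'(w)=\frac12\tanh(w/2)$ and $g_k=f'(w_k)\pm\frac12$. The auxiliary loss $\arcsin(\tanh(p/2))$ is odd, so it sums to zero on either minibatch, and $\tilde g_k=0$. The hypotheses hold with $L=1/4$ and $M^2=1+\epsilon$.

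Given $\mathcal F_k$ with $k\ge K/2$, the two equally likely values of $w_{k+1}$ differ by

$$(1-\beta_1)\sqrt{(1-\beta_2^k)/\epsilon}\ \ge\ (1-\beta_1)/(2\sqrt\epsilon).$$

One of them has absolute value at least half of this, so $\mathbb E[f'(w_{k+1})^2]\ge\frac18\tanh^2\big((1-\beta_1)/(8\sqrt\epsilon)\big)$. The claim follows from (1). ∎

## B Proof of Theorem 3.2

In the remaining appendices, write $a=1-\beta_1$, $b=1-\beta_2$, $F_k=\nabla f(w_k)$, and $\xi_k=g_k-F_k$, with $\xi_k=0$ for $k\le0$. Set

$$\bar F_k=a\sum_{j=1}^k\beta_1^{k-j}F_j,\qquad N_k=\sum_{j=1}^k\beta_1^{k-j}\xi_j,\qquad\text{so that}\quad w_{k+1}=w_k-\eta_k(\bar F_k+aN_k).$$

Then $\mathbb EN_{k,i}^2\le\sigma^2/a$ and $\|N_{k,i}\|_{L^r}\le\sigma/a$. By induction, all iterates and gradients are square integrable.

The ratio $n_k/k$ is nonincreasing, and

$$n_{j+k}\le n_j+n_k,\qquad \frac1{n_k}\le b+\frac1k,\qquad \frac1{2a}\le n\le\frac1b. \tag{2}$$

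The second inequality follows from $1=bn_k+\beta_2^k$ and $\beta_2^k\le n_k/k$. The lower bound on $n$ follows from $\beta_2>\beta_1$ and $aK>1$.

The first lemma shows that a step size can increase only slowly. Set $\eta_0=0$.

**Lemma B.1.** *For $k\in[K]$, one has $\eta_k\le\bar\eta$, and also $\eta_k\ge\underline\eta/\sqrt2$ if $k\ge n/\kappa^2$. Moreover,*

$$\eta_k-\eta_{k-1}\le(\nu+1/k)\eta_k\quad\text{and}\quad \eta_k-\eta_{k-1}\le\nu\bar\eta+\alpha(\sqrt{n_k}-\sqrt{n_{k-1}})/\sqrt\epsilon .$$

*Proof.* Clearly $\eta_k\le\alpha\sqrt{n_k/\epsilon}\le\bar\eta$. Since $\tilde v_k\le n_kG^2$, (2) gives $\alpha^2/\eta_k^2\le G^2+\epsilon/n+\epsilon/k$. Comparing with $\alpha^2/\underline\eta^2=G^2+\epsilon/n=\epsilon\kappa^2/n$ proves the lower bound.

Next, $b\tilde v_{k-1}/(\epsilon+\tilde v_{k-1})\le bn\nu\le\nu$, so $\epsilon+\tilde v_k\ge(1-\nu)(\epsilon+\tilde v_{k-1})$. Hence $\eta_{k-1}\ge(1-\nu)\sqrt{n_{k-1}/n_k}\,\eta_k$, and

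$$\eta_k-\eta_{k-1}\le\big(\nu+1-\sqrt{n_{k-1}/n_k}\big)\eta_k .$$

The two claims follow from $n_{k-1}/n_k\ge1-1/k$ and $\eta_k\le\alpha\sqrt{n_k/\epsilon}$, respectively. ∎

We apply the descent inequality once per block of iterations. Let $B_0=\lfloor\min\{1/\nu,c_0/(L\bar\eta)\}\rfloor\ge1$. Set $B=B_0$ if $B_0\ge6$, and $B=1$ otherwise. Then

$$B\nu\le1,\qquad BL\bar\eta\le c_0,\qquad 1/B\le6\max\{\nu,L\bar\eta/c_0\}. \tag{3}$$

Split $[K]$ into consecutive blocks of length $B$, the last possibly shorter. For a block $I=\{s,\dots,t\}$, let $\Omega_I=\max_{s\le k\le t+1}\|w_k-w_s\|$. Write $\|x\|_\eta^2=\sum_i\eta_ix_i^2$, and define

$$A=\sum_{k\in[K]}\mathbb E\|F_k\|_{\eta_k}^2,\qquad \bar A=\sum_{k\in[K]}\mathbb E\|\bar F_k\|_{\eta_k}^2,\qquad H=L\sum_I\mathbb E\,\Omega_I^2,\qquad Q=KL\bar\eta^2d\sigma^2 .$$

Until $c_0$ is fixed, the constants $C$ do not depend on it.

**Lemma B.2.** *One has $H\le2c_0\bar A+CQ$ and $\bar\eta\sum_{k\in[K]}\mathbb E\|F_k-\bar F_k\|^2\le2c_0(\Delta+\bar A+Q)$.*

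*Proof.* By Lemma B.1 and (3), each block satisfies

$$\sum_{k\in I}|\eta_k-\eta_{k-1}|\le\eta_{s-1}+2\sum_{k\in I}(\eta_k-\eta_{k-1})_+\le5\bar\eta. \tag{4}$$

Summation by parts therefore gives, in each coordinate,

$$\max_{l\in I}\Big|\sum_{k=s}^l\eta_kaN_k\Big|\le6\bar\eta\max_{l\in I}\Big|\sum_{k=s}^laN_k\Big|.$$

The sum on the right equals $\sum_{j\ge0}a\beta_1^j\sum_{k=s}^l\xi_{k-j}$, a convex combination of martingales in $l$. By the inequalities of Jensen and Doob,

$$\mathbb E\max_{l\in I}\Big\|\sum_{k=s}^l\eta_kaN_k\Big\|^2\le C\bar\eta^2d\sigma^2|I|. \tag{5}$$

Also, $\|\sum_{k=s}^l\eta_k\bar F_k\|^2\le B\bar\eta\sum_{k\in I}\|\bar F_k\|_{\eta_k}^2$. Together with (3), these bounds prove the first claim.

For the second, let $e_k=F_k-\bar F_k$. Then $e_1=\beta_1F_1$ and $e_k=\beta_1(e_{k-1}+F_k-F_{k-1})$. By convexity, $\|e_k\|^2\le\beta_1\|e_{k-1}\|^2+(L^2/a)\|w_k-w_{k-1}\|^2$. Moreover, $\mathbb E\|w_{k+1}-w_k\|^2\le2\bar\eta\,\mathbb E\|\bar F_k\|^2_{\eta_k}+2a\bar\eta^2d\sigma^2$. Summing gives

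$$\bar\eta\sum_k\mathbb E\|e_k\|^2\le\frac{2L\bar\eta}a\Delta+\frac{2L^2\bar\eta^2}{a^2}\bar A+\frac{2L\bar\eta}aQ,$$

and $L\bar\eta/a\le c_0\le1$. ∎

The next lemma controls the correlation between the step sizes and the noise. Its idea is that a step size can drop sharply in one block only if it was large during the preceding block, where it produced descent.

**Lemma B.3.** *The quantity $P=\sum_I\big|\mathbb E\langle F_s,\sum_{k\in I}\eta_kaN_k\rangle\big|$ satisfies*

$$P\le\tfrac18A+C\big(\Delta+H+Q+K\bar\eta d\sigma^2a^{-2}B^{2/r-2}\big).$$

*Proof.* If $B=1$, use $|\langle F_k,\eta_kaN_k\rangle|\le\frac18\|F_k\|^2_{\eta_k}+2\bar\eta\|aN_k\|^2$. Now let $B\ge6$. By (5) and Young's inequality, the first block contributes at most $\|F_1\|^2/L+CQ\le2\Delta+CQ$.

Let $I$ be a later block, with predecessor $I'$. For $k>B/2$, Lemma B.1 gives $\eta_k-\eta_{k-1}\le3\eta_k/B$, and hence $\eta_k\le e^{6/B}\eta_{k-1}$. Thus $\eta_k\le C\eta_{s-1}$ on $I$, and the first inequality in (4) gives $\sum_{k\in I}|\eta_k-\eta_{k-1}|\le C\eta_{s-1}$.

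The recursion for $N_k$ yields the identity

$$\eta_kaN_k=\eta_{k-1}\xi_k+(\eta_k-\eta_{k-1})N_k+\beta_1(\eta_{k-1}N_{k-1}-\eta_kN_k).$$

The inner product of the first term with $F_s$ has mean zero, and the last term telescopes. Let $N_I^*=\max_{s-1\le k\le t}|N_k|$, componentwise. For any $\theta>0$, the contribution of $I$ is at most

$$C\,\mathbb E\langle|F_s|,\eta_{s-1}N_I^*\rangle\le\theta B\,\mathbb E\|F_s\|^2_{\eta_{s-1}}+\frac{C\bar\eta}{\theta B}\,\mathbb E\|N_I^*\|^2 .$$

Since $r\ge2$, one has $\mathbb E\|N_I^*\|^2\le(B+1)^{2/r}d\sigma^2/a^2$.

At least $B/2$ indices $k\in I'$ satisfy $k\ge B/2$. For each of them, $\eta_{s-1}\le e^6\eta_k$ and $\|F_s-F_k\|\le2L\Omega_{I'}$. With $BL\bar\eta\le1$, it follows that

$$B\|F_s\|^2_{\eta_{s-1}}\le C\sum_{k\in I'}\|F_k\|^2_{\eta_k}+CL\Omega_{I'}^2 .$$

Take $\theta$ to be a small absolute constant and sum over the at most $K/B$ later blocks. ∎

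*Proof of Theorem 3.2.* On each block, smoothness gives

$$f(w_{t+1})\le f(w_s)-\sum_{k\in I}\langle F_s,\eta_k\bar F_k\rangle-\Big\langle F_s,\sum_{k\in I}\eta_kaN_k\Big\rangle+\frac L2\Omega_I^2 .$$

Furthermore,

$$\begin{aligned}2\langle F_s,\eta_k\bar F_k\rangle&=\|F_s\|_{\eta_k}^2+\|\bar F_k\|_{\eta_k}^2-\|F_s-\bar F_k\|_{\eta_k}^2\\&\ge\tfrac12\|F_k\|_{\eta_k}^2+\|\bar F_k\|_{\eta_k}^2-3\bar\eta L^2\Omega_I^2-2\bar\eta\|F_k-\bar F_k\|^2 .\end{aligned}$$

Summing over blocks and using $BL\bar\eta\le1$ gives

$$\tfrac14A+\tfrac12\bar A\le\Delta+2H+\bar\eta\sum_k\mathbb E\|F_k-\bar F_k\|^2+P .$$

Insert Lemmas B.2 and B.3, and fix $c_0$ so that the coefficient of $\bar A$ on the right is at most $1/4$. By (3), $B^{2/r-2}\le C(\nu^{2-2/r}+L\bar\eta)$. Therefore

$$A+H\le CW,\qquad\text{where } W=a^{-2}\underline\eta KU .$$

By Lemma B.1, the indices $k\ge n/\kappa^2$ contribute at most $CW/\underline\eta$ to $\sum_k\mathbb E\|F_k\|^2$.

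Any other index satisfies $k\le B_0$, by $n\le1/\nu$ and the step-size condition. It thus lies in one of the first five blocks, so $\mathbb E\|F_k\|^2\le4L\Delta+10LH\le CLW$. There are at most $B_0\le1/(L\underline\eta)$ such indices. Hence $\sum_k\mathbb E\|F_k\|^2\le CW/\underline\eta$, and (1) completes the proof. ∎

## C Proof of Theorem 3.3

It suffices to take $d=L=\sigma=G=1$ and to replace $\Delta$ by $D=L\Delta/(d\sigma^2)$. Indeed, given such an instance with objective $f_0$, set $f(w)=(\sigma^2/L)\sum_if_0(Lw_i/\sigma)$. Use independent copies of its oracle in the coordinates, with $g_k$ multiplied by $\sigma$ and $\tilde g_k$ by $G$. Each $Lw_{k,i}/\sigma$ then follows the one-dimensional run with parameters $L\alpha/G$ and $\epsilon/G^2$.

We use this normalization here and in Appendix D. All instances have $\mathcal W=\mathbb R$, $w_1=0$, and $|f'|\le1$.

**Lemma C.1.** *One has $\mathcal E_K\ge\min\{1,D/(1+\underline\eta K)\}$.*

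*Proof.* Call the right side $\gamma^2$. Let $f'(w)=-\min\{\gamma,(\gamma\underline\eta K+\gamma-w)_+\}$, $g_k=f'(w_k)$, and $\tilde g_k=1$. The initial gap is $\gamma^2(\underline\eta K+1/2)\le D$. Every step has length at most $\underline\eta\gamma$, so $f'(w_k)=-\gamma$ for all $k\in[K]$. ∎

For the other two terms of $U$, the noise first drives the iterate up a gentle slope while the step size is large. The iterate then descends a steeper slope while the step size is small. Let

$$s=\max\big\{\min\{\bar\eta,a\},\ \nu^{2-2/r}\big\},\qquad \gamma=c_1\sqrt s,\qquad \omega=\min\{1000\gamma/\bar\eta,\ 1/\gamma\},$$

and suppose that

$$Ks\ge C_1\quad\text{and}\quad K\underline\eta\ge C_1. \tag{6}$$

Here $c_1$ is a small absolute constant, and $C_1$ is a large one chosen afterward. By (2), $\nu\le1/n\le2a$. Thus $s\le2a$, and (6) also makes $aK$ large.

With $\vartheta=\arcsin(1/6)$, define

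$$S(w)=[\sin(\omega w+\vartheta)]_+\quad\text{and}\quad\phi(w)=\gamma\,(S(w)-1/6).$$

The function $\phi$ is 1-Lipschitz, vanishes at $0$, and has mean $\gamma(1/\pi-1/6)>\gamma/7$ over a period.

**Lemma C.2.** *Assume (6), and that $\epsilon\le1$ or $r=\infty$. There is a rule giving $(\xi_k,\tilde g_k)$ as a function of $w_k$ and an i.i.d. sample, with $\mathbb E[\xi_k\mid\mathcal F_k]=0$, $\|\xi_k\|_{L^r}\le1$, and $|\tilde g_k|\le1$, that has the following property. For every bounded continuous $\psi\le\phi$, the run with $g_k=\psi(w_k)+\xi_k$ satisfies*

$$\mathbb P[w_T\ge\gamma\bar\eta K/500]\ge3/4,\qquad T=\lfloor K/2\rfloor .$$

*Proof.* **Case 1: $s=\min\{\bar\eta,a\}$.** Here $\gamma^2\le c_1^2a$ and $\omega=1000\gamma/\bar\eta$. Set $\tilde g_k=0$ and $\xi_k=\pm\sqrt{S(w_k)}$, with independent fair signs. Then $\eta_k=\bar\eta\sqrt{n_k/n}\ge\bar\eta\sqrt{k/K}$ is deterministic.

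Put $\eta_k=\bar\eta$ for $k>K$, and define

$$h_k=a\sum_{j\ge0}\beta_1^j\eta_{k+j}\in[\eta_k,\bar\eta],\qquad z_k=w_k-\beta_1h_km_{k-1}.$$

Since $h_k=a\eta_k+\beta_1h_{k+1}$, one has

$$z_{k+1}=w_k-h_km_k=z_k-h_kg_k,\qquad w_{k+1}=w_k+\frac{a\eta_k}{h_k}(z_{k+1}-w_k). \tag{7}$$

By (2), the sequence $\eta_k$ is subadditive, so $h_{j+t}\le h_j+\eta_t$. Consequently,

$$\sum_{k>j}\beta_1^{k-1-j}h_k\le(h_j+h_1)/a\le2h_j/a. \tag{8}$$

Let $\Psi(z)=2z-\omega^{-1}\sin(\omega z+\vartheta)$. Then $1\le\Psi'\le3$, $\Psi''(z)=\omega\sin(\omega z+\vartheta)$, and $|\Psi'''|\le\omega^2$. With $\chi_k=\phi(w_k)-\psi(w_k)\ge0$,

$$\Psi(z_{k+1})-\Psi(z_k)\ge Z_k+h_k\chi_k,\qquad Z_k=\Psi\big(z_k-h_k(\phi(w_k)+\xi_k)\big)-\Psi(z_k),$$

and $|Z_k|\le6\bar\eta$. Write $S_k=S(w_k)$, and note that

$$-\Psi'(z_k)\phi(w_k)\ge\gamma/6-3\gamma S_k,\qquad S_k\sin(\omega z_k+\vartheta)\ge S_k^2-\omega h_k|m_{k-1}|.$$

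Taylor's theorem now gives

$$\mathbb E[Z_k\mid\mathcal F_k]\ge\frac{\gamma h_k}6-3\gamma h_kS_k+\frac\omega2h_k^2S_k^2-C\gamma^2\big(\bar\eta+h_k|m_{k-1}|\big).$$

The second and third terms sum to at least $-9\gamma^2/(2\omega)=-0.0045\,\gamma\bar\eta$. For the last term, use

$$|m_{k-1}|\le\gamma/a+|N_{k-1}|+\sum_{j<k}\beta_1^{k-1-j}\chi_j .$$

By (8) and $\gamma^2\le c_1^2a$, after summation the terms containing $\chi_j$ are absorbed by $\sum_jh_j\chi_j$. Since $|\Psi(z)-\Psi(0)-2z|\le2/\omega$, every $k\in[K]$ satisfies

$$2z_{k+1}\ge\frac\gamma6\sum_{j\le k}h_j-0.0045\,\gamma\bar\eta K-E,$$

where

$$E=\frac2\omega+\max_{k\le K}\Big|\sum_{j\le k}\big(Z_j-\mathbb E[Z_j\mid\mathcal F_j]\big)\Big|+C\gamma^2\bar\eta\sum_{j\le K}\Big(1+\frac\gamma a+|N_{j-1}|\Big).$$

Doob's inequality and $\mathbb E|N_j|\le a^{-1/2}$ give

$$\mathbb E[E]\le C\gamma\bar\eta K\big((K\gamma^2)^{-1}+(K\gamma^2)^{-1/2}+c_1\big).$$

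For small $c_1$ and large $C_1$, Markov's inequality shows that $E\le0.0005\,\gamma\bar\eta K$ with probability at least $3/4$.

On this event, $z_{k+1}\ge-\gamma\bar\eta K/400$ for all $k\in[K]$. For $k\ge K/4$, one has $\sum_{j\le k}h_j\ge\bar\eta K/12$, so $z_{k+1}\ge\gamma\bar\eta K/250$. By (7), $w_T$ is a convex combination of $z_1=0,z_2,\dots,z_T$. Since $\eta_k/h_k\ge1/2$ for $k\ge K/4$, the points $z_{k+1}$ with $k<K/4$ have total weight at most $(1-a/2)^{K/4-2}\le1/4$. Hence $w_T\ge\gamma\bar\eta K/500$.

**Case 2: $s=\nu^{2-2/r}$.** Let $\lambda=\min\{1,\epsilon\}$ and $q=\nu\epsilon/(2\lambda)\le1/2$. With independent Bernoulli$(q)$ variables $y_k$, set

$$\xi_k=q^{-1/r}(y_k-q),\qquad \tilde g_k=\sqrt\lambda\,y_k .$$

Then $\|\xi_k\|_{L^r}\le1$. Because $\epsilon\le1$ or $r=\infty$, one also has $\nu q^{-1/r}\ge\sqrt s$. Since $\psi\le\gamma$,

$$w_T\ge Z-\gamma\bar\eta K,\qquad Z=-\sum_{k<T}a\eta_kN_k,$$

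and $Z$ is a function of the $y_k$ alone.

To bound its mean, fix $j\le k$ and let $u$ be $\tilde v_k$ with $y_j$ set to zero. Then $\mathbb Eu\le nq\lambda\le\epsilon/2$. The mean value theorem and Jensen's inequality give

$$\begin{aligned}-\mathbb E[\eta_k\xi_j]&=q^{1-1/r}(1-q)\,\alpha\sqrt{n_k}\ \mathbb E\big[(\epsilon+u)^{-1/2}-(\epsilon+u+\lambda\beta_2^{k-j})^{-1/2}\big]\\&\ge\tfrac14q^{1-1/r}\alpha\sqrt{n_k}\,\lambda\beta_2^{k-j}\,\mathbb E\big[(2\epsilon+u)^{-3/2}\big]\ \ge\ c\sqrt s\,\bar\eta\sqrt{k/K}\,\beta_2^{k-j}.\end{aligned}$$

For $k\ge K/4\ge1/a$, one has $a\sum_{j\le k}(\beta_1\beta_2)^{k-j}\ge(1-\beta_1^{2k})/2\ge1/4$. Thus $\mathbb EZ\ge c\sqrt s\,\bar\eta K$.

To bound the variance, let $\partial_j$ denote the change when $y_j$ is switched from $0$ to $1$. For $k\ge j$, one has $\partial_jN_k=q^{-1/r}\beta_1^{k-j}$ and $|\partial_j\eta_k|\le\bar\eta\lambda\beta_2^{k-j}/\epsilon$. Therefore

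$$|\partial_jZ|\le\bar\eta q^{-1/r}\Big(1+\frac\lambda\epsilon\sum_{l\le K}t_l(y_l+q)\Big),\qquad t_l=\sum_{k=\max\{j,l\}}^Ka\beta_1^{k-l}\beta_2^{k-j}.$$

Here $t_l\le1$ and $\sum_lt_l\le n$, so the sum over $l$ has second moment at most $4q^2n^2+qn$. Since $\lambda\le\epsilon$ and $qn\lambda\le\epsilon/2$, it follows that $\mathbb E(\partial_jZ)^2\le C\bar\eta^2q^{-2/r}$. The Efron–Stein inequality gives

$$\operatorname{Var}Z\le q(1-q)\sum_j\mathbb E(\partial_jZ)^2\le CK\bar\eta^2 .$$

By Chebyshev's inequality and (6), $Z\ge\mathbb EZ/2$ with probability at least $3/4$. For small $c_1$, this implies $w_T\ge\gamma\bar\eta K$. ∎

**Lemma C.3.** *Under the conditions of Lemma C.2, $\mathcal E_K\ge c\min\{1,\kappa s,Ks^2\}$.*

*Proof.* Let $X$ be the largest multiple of $2\pi/\omega$ not exceeding $\gamma\bar\eta K/1000$. By (6), $X\ge\gamma\bar\eta K/2000$. Set

$$\Gamma=c_2\min\{1,\sqrt\kappa\,\gamma,\sqrt K\gamma^2\},\qquad Y=X+\frac{\gamma X}{7\Gamma}.$$

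Since $\kappa\le K\bar\eta$, a small absolute constant $c_2$ ensures that $\Gamma\le X$ and

$$2\Gamma+2K\bar\eta\gamma/\sqrt\kappa+5\bar\eta\sqrt K\le Y-X. \tag{9}$$

Indeed, $\Gamma$ times the left side is at most $9c_2K\bar\eta\gamma^2$. Define $f(0)=0$ and

$$f'(w)=\begin{cases}\min\{\phi(w),0\},&w\le0,\\ \phi(w),&0\le w\le X,\\ -\min\{w-X,\ \Gamma,\ (Y-w)_+\},&w\ge X.\end{cases}$$

This derivative is 1-Lipschitz, and $|f'|\le\min\{1,\sqrt\kappa\gamma\}$. In each period of $[0,X]$, the function $f$ rises and then falls, with a net gain, so $f(X)\ge\gamma X/7$. Beyond $X$ it loses at most $\Gamma(Y-X)=\gamma X/7$. Hence $f\ge0$, and the initial gap is zero.

Use the rule of Lemma C.2 when $w_k<X+\Gamma$. Otherwise, set $\xi_k=0$ and $\tilde g_k=1$. Let $\tau$ be the first index with $w_\tau\ge X+\Gamma$. Since $f'\le\phi$ on $(-\infty,X+\Gamma]$, Lemma C.2 with $\psi=\min\{f',\phi\}$ gives $\mathbb P[\tau\le T]\ge3/4$.

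Summation by parts gives $|N_k|\le2\max_{l\le k}|\sum_{j\le l}\xi_j|$. By Kolmogorov's inequality, $\max_{k\le K}|N_k|\le4\sqrt K$ with probability at least $3/4$. Suppose that both events occur, which has probability at least $1/2$.

The step into $w_\tau$ is to the right, so $m_{\tau-1}<0$. By induction, $m_k\le0$ and $w_k\ge X+\Gamma$ for all $k\ge\tau$. For $\tau+t-1\le K$, it follows that $\tilde v_{\tau+t-1}\ge n_t\ge nt/K$, so $\eta_{\tau+t-1}\le\underline\eta\sqrt{K/t}$. Thus $\sum_{k=\tau}^K\eta_k\le2K\underline\eta$. In addition,

$$a|m_k|\le\min\{1,\sqrt\kappa\gamma\}+a\beta_1^{k-\tau+1}|N_{\tau-1}|\qquad\text{for }k\ge\tau-1 .$$

Adding the steps from $w_{\tau-1}<X+\Gamma$ and using (9), one finds for $\tau\le k\le K$ that

$$w_k\le X+\Gamma+\bar\eta+2K\underline\eta\sqrt\kappa\gamma+4\bar\eta\sqrt K\le Y-\Gamma .$$

Therefore $f'(w_k)=-\Gamma$ for $K/2\le k\le K$, and (1) gives $\mathcal E_K\ge c\Gamma^2$. ∎

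*Proof of Theorem 3.3.* For later use, assume only that $\bar\eta\le\Lambda a$ for an absolute constant $\Lambda\ge1$. If $K\underline\eta\le\Lambda C_1$, then Lemma C.1 gives $\mathcal E_K\ge c\min\{1,D\}$.

Otherwise, $Ks\ge K\bar\eta/\Lambda\ge C_1\kappa$. Then (6) holds and $Ks^2\ge\kappa s$, so Lemma C.3 gives $\mathcal E_K\ge c\min\{1,\kappa(\bar\eta+\nu^{2-2/r})\}$. The larger of this bound and that of Lemma C.1 is at least $c\min\{1,D,U\}$. ∎

## D Proof of Theorem 3.4

One more instance is needed when $\beta_1$ is very close to one.

**Lemma D.1.** *There is an absolute constant $C_2\ge1$ such that, if $\epsilon\le K/4$ and $C_2a\le\mu\le\min\{\bar\eta/2,K^{-1/4}\}$, then $\mathcal E_K\ge c\mu$.*

*Proof.* Note that $K>1/a\ge C_2$ is large. Let $k_0=\lceil K/4\rceil$, $\eta=\alpha\sqrt{n_{k_0}/\epsilon}\ge\bar\eta/2$, and $\lambda=\mu/\eta\le1$. Let $f'(w)$ be $\lambda w$ clipped to $[-1,1]$.

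For $k\le k_0$, take $\xi_k=\tilde g_k=0$, so that the iterate stays at $0$. For $k>k_0$, let the $\xi_k$ be independent fair signs and let $\tilde g_k^2=\epsilon(1/n_{k_0}-b)$, which lies in $[0,1]$ by (2). Induction gives $\epsilon+\tilde v_k=\epsilon n_k/n_{k_0}$, so $\eta_k=\eta$ for $k\ge k_0$.

Without the clipping, $u_k=\lambda w_k$ satisfies $u_{k+1}=(1+\beta_1-a\mu)u_k-\beta_1u_{k-1}-a\mu\xi_k$. The solution is

$$u_k=-a\mu\sum_{t=1}^{k-k_0-1}\beta_1^{(t-1)/2}\,\frac{\sin t\theta}{\sin\theta}\,\xi_{k-t},\qquad 4\sqrt{\beta_1}\sin^2\frac\theta2=a\mu-(1-\sqrt{\beta_1})^2,$$

with $\theta\in(0,\pi/2)$. Since $(1-\sqrt{\beta_1})^2\le a^2\le a\mu/2$, one has $\sin^2\theta\asymp a\mu$. Thus

$$\mathbb Eu_k^2\asymp a\mu\sum_{t=1}^{k-k_0-1}\beta_1^{t-1}\sin^2t\theta\le\mu .$$

For $k\ge K/2$, this sum includes every $t\le t_0=\lfloor1/(8a)\rfloor$, and $\beta_1^{t-1}\ge7/8$ for these $t$. For large $C_2$,

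$$\sum_{t\le t_0}\sin^2t\theta\ge\tfrac12(t_0-1/\sin\theta)\ge c/a .$$

Hence $\mathbb Eu_k^2\ge c\mu$ for $k\ge K/2$.

By Hoeffding's inequality, the event $\max_{k\le K}|u_k|>1$ has probability at most $2Ke^{-c/\mu}\le1/12$. Since $\mathbb Eu_k^4\le3(\mathbb Eu_k^2)^2$, the Cauchy–Schwarz inequality shows that this event carries at most half of $\mathbb Eu_k^2$. Outside it, the actual run has $f'(w_k)=u_k$. Now apply (1). ∎

*Proof of Theorem 3.4.* Let $\rho=\epsilon^{-1/2}$, $t=2-2/r$, and $V=\delta+\rho\,\delta^{1-1/(2t)}$. Both parts assert that the infimum has order $V$. Since $\rho$ is bounded, $V\le\min\{1,D\}$ for large $K$. Also,

$$\kappa=\sqrt{1+n\rho^2}=\rho/\sqrt\nu,\qquad U=\kappa\,(\delta^2/\bar\eta+\bar\eta+\nu^t).$$

For the upper bound, take $b=\delta^{1/t}$ and $\bar\eta=\delta$, with $\beta_1=0$ in part (i). For large $K$, one has $1/(2b)\le n\le1/b$. Hence $\nu\le2b$, $\kappa\le1+\rho/\sqrt b$, and $U\le6V$. The condition of Theorem 3.2 holds for large $K$, because $\kappa^2/n\ge\sqrt\delta$ in part (i) and $\kappa^2/n\ge1$ in part (ii).

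For the lower bound, consider any admissible parameters. Treating $\nu\le\delta^{1/t}$ and $\nu>\delta^{1/t}$ separately shows that $U\ge\kappa(2\delta+\nu^t)\ge V/2$. If $\bar\eta\le2C_2a$, the proof of Theorem 3.3 gives $\mathcal E_K\ge cV$. If $\underline\eta\le\delta^2/V$, Lemma C.1 gives the same bound. It remains to treat

$$\bar\eta>2C_2a\quad\text{and}\quad\underline\eta>\delta^2/V .$$

Here $s\ge a$ and $K\underline\eta>D/V\to\infty$. In part (ii), $a$ is fixed, and Lemma C.3 gives $\mathcal E_K\ge ca$ for large $K$, which suffices.

In part (i), $V=O(K^{-3/8})$, and (2) gives $\kappa^2\ge1+\rho^2/(2a)$. There are two cases.

*Suppose that $a\ge\delta/(1+\rho^2)$.* For large $K$, condition (6) holds and $Ks^2\ge D/(1+\rho^2)^2\ge V$. Moreover, $(\kappa s)^2\ge a^2+\rho^2a/2$. If $\rho\le1$, this is at least $(\delta^2+\rho^2\delta)/4\ge V^2/8$. If $\rho>1$, it is at least $\delta/4\ge V^2$. Lemma C.3 gives $\mathcal E_K\ge cV$.

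*Suppose that $a<\delta/(1+\rho^2)$.* Then $\kappa^2\ge1+\rho^4/(2\delta)$, so

$$\kappa\delta^2\ge\tfrac12(\delta^2+\rho^2\delta^{3/2})\ge V^2/4 .$$

Hence $\bar\eta=\kappa\underline\eta\ge V/4$. For large $K$, the value $\mu=\min\{\bar\eta/2,K^{-1/4}\}$ satisfies $\mu\ge C_2a$ and $\mu\ge V/8$. Lemma D.1 completes the proof. ∎

## E Proof of Theorem 3.5

One has $\alpha/M\le\eta_k\le\bar\eta$ and $\|w_{k+1}-w_k\|\le h$, where $h=\bar\eta G\sqrt d$. Smoothness gives

$$f(w_{k+1})\le f(w_k)-a\sum_{j\le k}\beta_1^{k-j}\langle F_k,\eta_kg_j\rangle+\tfrac12Lh^2. \tag{10}$$

Fix $j\le k$, and let $t=k-j$ and $e_j=g_j-\mathbb E[g_j\mid\mathcal F_j,x_j]$. Then $g_j=F_j+\zeta_j+e_j$. Since $\|F_k-F_j\|\le Lht$, Young's inequality gives

$$\langle F_k,\eta_kg_j\rangle\ge\frac\alpha{2M}\|F_j\|^2-\frac{\bar\eta}2\|\zeta_j\|^2+\langle F_j,\eta_ke_j\rangle-Lh^2t. \tag{11}$$

Let $\eta_k'$ be the step size obtained by replacing $\Phi(w_l,x_l)$ with $\Phi(w_j,x_l)$ for $j\le l\le k$. It is determined by $\mathcal F_j$ and $x_j,\dots,x_k$. The vector $(x_{j+1},\dots,x_k)$ is independent of $\mathcal F_{j+1}$, so $\mathbb E\langle F_j,\eta_k'e_j\rangle=0$.

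The quantity $\sqrt{\epsilon+\tilde v_{k,i}}$ is the Euclidean norm of the vector with entries $\sqrt\epsilon$ and $\beta_2^{(k-l)/2}\tilde g_{l,i}$ for $l\le k$. The reverse triangle inequality therefore gives

$$\|\eta_k-\eta_k'\|^2\le\frac{\bar\eta^2}\epsilon\sum_{l=j}^k\|\Phi(w_l,x_l)-\Phi(w_j,x_l)\|^2\le\frac{\bar\eta^2\tilde L^2h^2t^3}\epsilon .$$

With $\|F_j\|_\infty\le G$ and $\mathbb E\|e_j\|\le G\sqrt d$, this yields

$$|\mathbb E\langle F_j,\eta_ke_j\rangle|\le G\tilde Lh^2t^{3/2}/\sqrt\epsilon .$$

Finally, $a\sum_{t\ge0}t\beta_1^t=\beta_1/a$, and the Cauchy–Schwarz inequality gives $a\sum_{t\ge0}t^{3/2}\beta_1^t\le\sqrt2\,a^{-3/2}$. Insert (11) into (10), take expectations, and sum over $k\in[K]$ to obtain

$$\sum_{j\in[K]}\pi_j\Big(\frac\alpha{2M}\mathbb E\|F_j\|^2-\frac{\bar\eta}2\mathbb E\|\zeta_j\|^2\Big)\le\Delta+Kh^2\Big(\frac La+\frac{\sqrt2\,G\tilde L}{a^{3/2}\sqrt\epsilon}\Big).$$

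Dividing by $\frac\alpha{2M}\sum_j\pi_j$ and using (1) proves the theorem. ∎
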